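# Robust Structured Prediction with Randomized Decoding and the Optimal Error under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the error of a learner can be when an adversary corrupts a constant fraction of its training data. Blanc (2026) recently answered this question for binary classification with the 0-1 loss. We answer it for every bounded loss on a finite label set, with and without knowledge of the input distribution. Our tool is *randomized decoding*, which Sakaue et al. (2024) developed for online structured prediction. We show that the optimal error is determined by which clipped-odds surrogate losses admit a randomized decoder. For $K$ classes and noise rate $\eta\le1/3$, it equals $\frac{\eta}{2(1-\eta)}$ under malicious noise, $\frac32\eta$ under nasty noise, and $(\frac32-\frac1K)\eta$ under nasty noise with a known input distribution. With infinitely many labels, the first bound remains attainable for every learnable class against a sequential adversary. By contrast, an adversary that sees the whole sample can force error $\Theta(\min\{d\eta,1\})$ on a class whose noiseless learning rate is $d/n$.

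## 1 Introduction

Training data often come from sources that cannot be fully trusted. Two classical models describe this situation. Under *malicious noise* (Valiant, 1985; Kearns and Li, 1993), each example is supplied by an adversary with probability $\eta$. Under *nasty noise* (Bshouty et al., 2002), the adversary inspects a clean sample and replaces about an $\eta$ fraction of it. In both models some error persists however large the sample is, and a basic problem is to find its exact value.

For binary classification, empirical risk minimization attains error $\eta/(1-\eta)$ and $2\eta$, respectively. These values are optimal for deterministic hypotheses, but Cesa-Bianchi et al. (1999) showed that randomized hypotheses can do better. Blanc (2026) determined the optimal values: $\frac{\eta}{2(1-\eta)}$ for malicious noise, $\frac32\eta$ for nasty noise, and $\eta$ for nasty noise with a known input distribution.

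These results concern two labels and the 0-1 loss. To our knowledge, the problem has remained open beyond that case. Even for three classes, the three leading constants were only known to lie in $[\frac12,1]$, $[\frac32,2]$, and $[1,2]$. The lower ends come from the binary case and the upper ends from empirical risk minimization.

We settle the problem for every bounded loss on a finite label set. Our starting point is an idea of Sakaue et al. (2024): learn scores with a surrogate loss, and convert them to outputs by a randomized rule whose expected target loss is below the surrogate *whatever the true label is*. We identify the surrogate that governs adversarial noise, namely the clipped odds against the true label. Every decoder for it gives an error bound (Theorem 4.3), and the best such bound is optimal (Theorem 4.5). The scores come from one estimator, the maximum-likelihood mixture of concepts, which depends on neither the loss nor the noise rate. When the input distribution is known, the decoding inequality needs to hold only on average (Theorem 4.4), and this condition is again exact. Table 1 lists some consequences.

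**Table 1.** The optimal error divided by $\eta$, as $\eta\to0$. Here $D$ is the input distribution, $R$ is the radius defined in Section 2.2, and $b_\kappa=\frac12\sqrt{\kappa/(1-\kappa)}$. Entries marked † are accurate to within $k/K$.

| Loss | Malicious | Malicious, $D$ known | Nasty | Nasty, $D$ known |
|---|---|---|---|---|
| 0-1, $K$ classes | $1/2$ | $1/2$ | $3/2$ | $3/2-1/K$ |
| Metric of diameter 1 | $1/2$ | $1/2$ | $3/2$ | $1/2+R$ |
| Squared | $1/4$ | $1/4$ | $5/4$ | $1$ |
| Abstention at cost $\kappa$ | $b_\kappa$ | $\kappa$ | $1+b_\kappa$ | $1$ |
| Lists of size $k\le K/2$ | $\frac1{4k-2}$ | $\frac1{4k-2}$ | $1+\frac1{4k-2}$ † | $1+\frac1{4k-2}$ † |

Section 5 treats infinitely many labels, where learnable classes need not satisfy uniform convergence. By exploiting a surrogate gap, we retain the constant $1/2$ against sequential adversaries (Theorem 5.1). Against adversaries that see the whole sample, no constant independent of the class is possible (Theorem 5.2).

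Our results are information-theoretic, and optimality refers to the worst case over concept classes. We make no claims about running time.

### 1.1 Additional Related Work

**Learning with adversarial noise.** The closest work is Blanc (2026). His malicious-noise learner applies a scalar link function to a mixture of concepts, and his condition on the link is the binary case of our decoding inequality. Nonlinear randomization of this kind already appears in Cesa-Bianchi et al. (1999). Our proof of Theorem 4.4 follows Blanc's plan for known distributions, which combines tests that certify corruption with the minimax theorem. Klivans et al. (2026) made the binary known-distribution result oracle-efficient, and Blanc et al. (2026) compare malicious and nasty noise. Blanc and Valiant (2025) show that adaptive and oblivious adversaries are equivalent up to a sample overhead that depends on the domain size. Lechner et al. (2025) separate them for distribution learning, and Theorem 5.2 is a separation in the same spirit for classification.

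**Randomized decoding.** Van der Hoeven (2020) used the gap between the 0-1 loss and a surrogate to obtain horizon-free bounds in online classification. Sakaue et al. (2024) extended this approach to structured outputs by mixing the nearest output with an unbiased sample. We use their multiclass decoder unchanged and show that it attains the optimal constants under adversarial noise.

## 2 Preliminaries

Let $\triangle(Z)$ denote the finitely supported distributions on a set $Z$, and let $(t)_+=\max\{t,0\}$. For a distribution $p$ on labels, $y^*$ is a most likely label and $p^*=p_{y^*}$. We make the usual measurability assumptions.

### 2.1 Problem Setting

Until Section 5, the label set $\mathcal Y$ has $K\ge2$ elements. The action set $\mathcal A$ is compact, and the target loss $L:\mathcal A\times\mathcal Y\to[0,1]$ is continuous. For $q\in\triangle(\mathcal A)$, write $L(q,y)=\mathbb E_{a\sim q}L(a,y)$. The vectors $L(q,\cdot)$ form a compact convex set.

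A concept class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ has *graph dimension* at most $d$ if, for every $f:\mathcal X\to\mathcal Y$, the sets $\{x:c(x)=f(x)\}$ with $c\in\mathcal C$ form a class of VC dimension at most $d$. For finite $\mathcal Y$, finite graph dimension is equivalent to PAC learnability under the 0-1 loss (see Daniely et al., 2015).

A clean sample consists of $n$ pairs $(x,c(x))$, where $c\in\mathcal C$ and the inputs are drawn independently from $D$. The adversary sees this sample, deletes $N_-$ examples, and inserts $N_+$ arbitrary ones. The learner receives the resulting multiset $S$ and returns $h:\mathcal X\to\triangle(\mathcal A)$. Its error is
$$\operatorname{err}(h,c)=\mathbb E_{x\sim D}\,L(h(x),c(x)).$$
An adversary has *rates* $(\eta_-,\eta_+)$ if $N_\pm\le\eta_\pm n$. The *optimal error* is
$$E(\eta_-,\eta_+)=\sup_{\mathcal C}\ \limsup_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{c,\,D,\,\text{adversary}}\mathbb E[\operatorname{err}(h,c)],$$
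where $\mathcal C$ ranges over classes of finite graph dimension. We define $E^\circ$ in the same way, except that the learner may depend on $D$. Nasty noise corresponds to rates $(\eta,\eta)$ and malicious noise to $(0,\frac\eta{1-\eta})$; see Remark 4.6.

### 2.2 Clipped-Odds Surrogate

Our scores are distributions $p\in\triangle(\mathcal Y)$. For $\alpha\ge0$ and $\beta>0$, the surrogate loss of $p$ on label $y$ is $s(p_y)$, where
$$s(t)=\min\Big\{\alpha,\ \beta\,\frac{1-t}{t}\Big\},\qquad s(0)=\alpha .$$
The parameters $\alpha$ and $\beta$ will be the prices of one deletion and one insertion. Let $B(p)=\min_a\sum_yp_yL(a,y)$ be the Bayes risk, and call $R=\max_pB(p)$ the *radius* of the loss.

**Definition 2.1.** Let $\gamma\ge0$. The triple $(\alpha,\beta,\gamma)$ is *decodable* if there is a map $\psi:\triangle(\mathcal Y)\to\triangle(\mathcal A)$ such that
$$L(\psi(p),y)\le\gamma+s(p_y)\qquad\text{for all }p\text{ and }y. \tag{1}$$
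It is *decodable on average* if
$$B(p)\le\gamma+\sum_yp_ys(p_y)=\gamma+\sum_y\min\{\alpha p_y,\ \beta(1-p_y)\}\qquad\text{for all }p. \tag{2}$$
Let $V(\eta_-,\eta_+)$ and $V^\circ(\eta_-,\eta_+)$ be the infima of $\gamma+\alpha\eta_-+\beta\eta_+$ over triples satisfying (1) and (2), respectively.

Averaging (1) over $y\sim p$ gives (2), so $V^\circ\le V$. Neither quantity involves a concept class or a sample.

### 2.3 Examples

**Metric losses.** Let $\mathcal A=\mathcal Y$ and let $L$ be a metric of diameter 1. The 0-1 loss has $R=1-1/K$. The normalized Hamming loss in multilabel classification has $R=1/2$. The fraction of misplaced items in a ranking of $r$ items has $R=1-1/r$. In each case, a uniformly random output has this expected distance to every label.

**Squared loss.** Let $\{0,1\}\subseteq\mathcal Y\subseteq\mathcal A=[0,1]$ and $L(a,y)=(a-y)^2$. Then $R=1/4$.

**Abstention.** The learner either predicts a label under the 0-1 loss or abstains at cost $\kappa\in(0,1/2]$. Then $R=\kappa$.

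**List prediction.** An action is a set of at most $k<K$ labels. The loss is 1 if the set misses the true label and 0 otherwise. Then $R=1-k/K$.

## 3 Randomized Decoding

We begin with the decoder of Sakaue et al. (2024), specialized to the probability simplex.

> **Algorithm 1** (randomized decoding of $p$)
> 1. With probability $\min\{1,2(1-p^*)\}$, return a label drawn from $p$.
> 2. Otherwise, return $y^*$.

The first inequality below is the multiclass case of the estimate in the proof of their main decoding lemma. We include a direct argument.

**Lemma 3.1.** For every $p$ and $y$, the output $\hat y$ of Algorithm 1 satisfies
$$\Pr[\hat y\ne y]\le2(1-p_y)^2\le\frac{1-p_y}{2p_y}.$$
Hence $(1,\frac12,0)$ is decodable for every metric loss.

*Proof.* Let $e=1-p^*$. If $y=y^*$, the error probability is $\min\{1,2e\}\,e\le2e^2$. Otherwise $p_y\le\min\{e,1/2\}$, and the error probability is
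$$1-\min\{1,2e\}\,p_y\le1-2p_y^2\le2(1-p_y)^2.$$
The second inequality in the lemma follows from $4p_y(1-p_y)\le1$. Finally, a metric of diameter 1 is bounded by the 0-1 loss. ∎

**Why both branches are needed.** Always returning $y^*$ satisfies (1) with $\gamma=0$ only if $\beta\ge1$, because of ties between two labels. Always sampling from $p$ has 0-1 loss $1-p_y$, which also forces $\beta\ge1$ as $p_y\to1$. Thus each branch alone certifies only the constant of empirical risk minimization.

### 3.1 Decoders for Other Losses

Richer action sets allow smaller values of $\beta$.

**Proposition 3.2.**

1. For the squared loss, $(1,\frac14,0)$ is decodable.
2. For abstention, $(1,b_\kappa,0)$ is decodable.
3. For lists, $(1,\beta,\gamma)$ is decodable if
$$\gamma+\beta(m-1)\ge1-k/m\qquad\text{for }m=1,\dots,K. \tag{3}$$
Conversely, every triple that is decodable on average satisfies (3).

*Proof.* Write $o_y=(1-p_y)/p_y$. Since $\alpha=1$ and $L\le1$, it suffices to achieve loss at most $\gamma+\beta o_y$ on labels with $p_y>0$. Distinct labels satisfy $o_yo_{y'}\ge1$, because $p_y+p_{y'}\le1$.

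(1) Consider the intervals with center $y$ and radius $\frac12\sqrt{o_y}$. Any two radii sum to at least $(o_yo_{y'})^{1/4}\ge1$. Thus these intervals and $[0,1]$ intersect pairwise, so they have a common point. Return that point.

(2) Put $\beta=b_\kappa$ and $o=o_{y^*}$. Abstain with probability $\min\{1,\beta o/\kappa\}$, and otherwise return $y^*$. If $\beta o\ge\kappa$, the loss is $\kappa\le\beta o_y$ for every $y$. If not, the loss on $y^*$ is $\beta o$, and the loss on any other label with $p_y>0$ is
$$1-\frac{(1-\kappa)\beta o}{\kappa}=1-\frac{o}{4\beta}\le\frac\beta o\le\beta o_y .$$

(3) Let $t_y=(1-\gamma-\beta o_y)_+\in[0,1]$, and suppose that $m$ of these numbers are positive. The corresponding values $1/p_y$ sum to at least $m^2$. Therefore
$$\sum_yt_y\le m\big(1-\gamma-\beta(m-1)\big)\le k.$$
The polytope $\{t\in[0,1]^K:\sum_yt_y\le k\}$ has integral vertices, so some random list contains each $y$ with probability $t_y$. Its loss is $1-t_y\le\gamma+\beta o_y$. For the converse, apply (2) to the uniform distribution on $m$ labels. ∎

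Condition (2) can hold with a smaller price for deletions.

**Proposition 3.3.** Suppose that every label has an action of zero loss. Then $(\alpha,\beta,0)$ is decodable on average whenever $\alpha\ge R$, $\beta\ge\min\{R,\frac12\}$, and $\alpha+\beta\ge1$.

*Proof.* We have $B(p)\le\min\{R,1-p^*\}$. Let $T=\{y:\alpha p_y>\beta(1-p_y)\}$. If $T$ is empty, the sum in (2) is $\alpha$. If $|T|=1$, then $T=\{y^*\}$ and the sum is $(\alpha+\beta)(1-p^*)$. If $T$ contains distinct labels $y,y'$, the sum is at least
$$\beta(2-p_y-p_{y'})\ge\max\{\beta,\ 2\beta(1-p^*)\}.$$
In every case it is at least $B(p)$. ∎

## 4 Optimal Error for Robust Structured Prediction

A mixture $\pi\in\triangle(\mathcal C)$ defines the scores $p^\pi_y(x)=\pi\{c':c'(x)=y\}$.

> **Algorithm 2** (learning from a corrupted sample $S$ with a decoder $\psi$)
> 1. Discard the examples that no concept in $\mathcal C$ fits.
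> 2. Choose $\pi\in\triangle(\mathcal C)$ maximizing $\sum\ln p^\pi_y(x)$ over the remaining examples $(x,y)$.
> 3. Return $h(x)=\psi(p^\pi(x))$.

The maximum exists because the concepts have only finitely many patterns of agreement with $S$. The next proposition explains why the odds are the right surrogate. It is a rearrangement of the classical optimality condition for maximum-likelihood mixtures (Lindsay, 1983).

**Proposition 4.1.** For every $c'\in\mathcal C$, the mixture in Algorithm 2 satisfies
$$\sum_{(x,y)\in S:\ c'(x)=y}\frac{1-p^\pi_y(x)}{p^\pi_y(x)}\ \le\ \big|\{(x,y)\in S:c'(x)\ne y\}\big| .$$

*Proof.* All remaining examples have positive score at the maximizer. The derivative of the objective along the segment from $\pi$ to the point mass at $c'$ is nonpositive. That is, the sum of $\mathbb 1[c'(x)=y]/p^\pi_y(x)-1$ over the remaining examples is at most zero. Move the terms with $c'(x)\neq y$ to the right-hand side. ∎

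The decoder may be discontinuous, and $\mathcal Y$ may be exponentially large. Neither matters for generalization, because (1) lets us work with the scalar surrogate. Define
$$F(\pi,c)=\mathbb E_{x\sim D}\,s\big(p^\pi_{c(x)}(x)\big),$$
and let $\widehat F(\pi,c)$ be the corresponding average over the clean sample.

**Lemma 4.2.** Let $\mathcal C$ have graph dimension at most $d$, and let $c$ be the target. With probability at least $1-\delta$, every $\pi\in\triangle(\mathcal C)$ satisfies
$$|F(\pi,c)-\widehat F(\pi,c)|\le\varepsilon_n:=C_0\frac{(\alpha+\beta)^2}{\beta}\sqrt{\frac{d+\ln(2/\delta)}n},$$
where $C_0$ is an absolute constant.

*Proof.* The functions $x\mapsto p^\pi_{c(x)}(x)$ form the convex hull of the indicators $\mathbb 1[c'(x)=c(x)]$. These indicators have VC dimension at most $d$, so their convex hull has Rademacher complexity $O(\sqrt{d/n})$. The function $s$ is Lipschitz with constant $(\alpha+\beta)^2/\beta$ and takes values in $[0,\alpha]$. The claim follows from symmetrization, contraction, and the bounded-differences inequality (see Boucheron et al., 2005, Section 3). ∎

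**Theorem 4.3.** Let $\mathcal C$ have graph dimension at most $d$, and let $\psi$ satisfy (1). With probability at least $1-\delta$, whatever the adversary does, Algorithm 2 achieves
$$\operatorname{err}(h,c)\le\gamma+\alpha\frac{N_-}n+\beta\frac{N_+}n+\varepsilon_n .$$

*Proof.* By (1) and Lemma 4.2, the error is at most $\gamma+\widehat F(\pi,c)+\varepsilon_n$. The deleted examples contribute at most $\alpha N_-$ to $n\widehat F(\pi,c)$. The surviving clean examples belong to $S$ and agree with $c$, and $c$ disagrees with at most $N_+$ examples of $S$. By Proposition 4.1, the survivors contribute at most $\beta N_+$. ∎

**Known input distribution.** A learner that knows $D$ can compute $F$ for every candidate concept. This allows it to replace (1) with (2).

**Theorem 4.4.** Let $\mathcal C$ have graph dimension at most $d$, and let $(\alpha,\beta,\gamma)$ be decodable on average. Given $D$, $n$, and the rates, there is a learner that, with probability at least $1-\delta$, achieves
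$$\operatorname{err}(h,c)\le\gamma+\alpha\eta_-+\beta\eta_++2\varepsilon_n .$$

*Proof.* Let $\tau=\alpha\eta_-+\beta\eta_++\varepsilon_n$, and define
$$G(\pi,c')=\frac1n\sum_{(x,y)\in S}\Big(s\big(p^\pi_y(x)\big)\,\mathbb 1[c'(x)=y]-\beta\,\mathbb 1[c'(x)\ne y]\Big).$$
Call $c'\in\mathcal C$ *plausible* if $F(\pi,c')\le G(\pi,c')+\tau$ for all $\pi\in\triangle(\mathcal C)$. The target satisfies $G(\pi,c)\ge\widehat F(\pi,c)-\alpha\eta_--\beta\eta_+$, so it is plausible on the event of Lemma 4.2.

Choose a finite $\varepsilon_n$-net $\mathcal N$ inside the set of plausible concepts, with respect to the probability of disagreement under $D$. Such a net exists because each of the $K$ classes $\{\mathbb 1[c'(\cdot)=y]:c'\in\mathcal C\}$ has finite VC dimension.

Let $\pi\in\triangle(\mathcal N)$. Since $t\,s(t)\le\beta(1-t)$, we have $\mathbb E_{c'\sim\pi}G(\pi,c')\le0$. Hence (2) and plausibility give
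$$\min_h\mathbb E_{c'\sim\pi}\operatorname{err}(h,c')=\mathbb E_{x\sim D}B(p^\pi(x))\le\gamma+\mathbb E_{c'\sim\pi}F(\pi,c')\le\gamma+\tau .$$
It suffices here to consider hypotheses that depend on $x$ only through $(c'(x))_{c'\in\mathcal N}$. Their error vectors form a compact convex set. By the minimax theorem, one of them has error at most $\gamma+\tau$ against every member of $\mathcal N$. The learner returns it. Passing from the net to the target costs at most $\varepsilon_n$. ∎

Our main result is that these two bounds are exact. The proof, given in Appendix A, shows that the dual solutions of the adversary's budget-allocation problem are decodable triples.

**Theorem 4.5.** For every loss and all rates $\eta_-\ge0$ and $\eta_+>0$,
$$E(\eta_-,\eta_+)=V(\eta_-,\eta_+)\qquad\text{and}\qquad E^\circ(\eta_-,\eta_+)=V^\circ(\eta_-,\eta_+).$$

**Remark 4.6 (the classical models).** Nasty noise usually has a binomial budget, which is at most $(\eta+o(1))n$ with probability tending to one. Given $M$ examples with malicious noise, regard the first $n=\lfloor(1-\eta)M-M^{2/3}\rfloor$ clean examples as the clean sample and all others as inserted. Thus our upper bounds apply to both models. The lower bounds apply even to their oblivious versions, as shown at the end of Appendix A.

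### 4.1 Application to Specific Losses

We now verify Table 1. The upper bounds for unknown $D$, and all upper bounds for lists, follow from Lemma 3.1 and Proposition 3.2. For lists we use $\beta=1/(4k-2)$ and $\gamma=0$. Condition (3) then reads $(m-2k)(m-2k+1)\ge0$, which holds for every integer $m$. For known $D$, Proposition 3.3 applies with $(\alpha,\beta)=(R,\frac12)$ for metrics, $(\frac34,\frac14)$ for the squared loss, and $(1-\kappa,\kappa)$ for abstention.

For the lower bounds, a nearly optimal triple has $\gamma=O(\eta)$, so $\gamma\to0$. The following choices of $p$ give all the required constraints.

- **Uniform on two farthest labels.** Condition (2) gives $\gamma+\beta\ge\frac12$, $\frac14$, and $\kappa$ for metrics, the squared loss, and abstention, respectively. For lists, use (3) with $m=2k$.
- **A maximizer of $B$.** Condition (2) gives $\gamma+\alpha\ge R$.
- **Probabilities $(1-t,t)$ on two farthest labels, with $t$ small.** For the squared loss and abstention, (2) gives $t(1-t)\le\gamma+(\alpha+\beta)t$. Hence $\alpha+\beta\ge1-o(1)$.
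- **A point mass on one of two farthest labels.** Except for lists, loss at most $\gamma$ on this label implies loss $1-o(1)$ on the other. Thus (1) gives $\alpha\ge1-o(1)$. For metrics, the triangle inequality gives $\alpha\ge1-2\gamma$.
- **Two labels with odds $2b_\kappa$ and $1/(2b_\kappa)$.** Under abstention, every action satisfies $(1-\kappa)L(a,1)+\kappa L(a,2)\ge\kappa$. Thus (1) gives $\kappa\le\gamma+2\beta\sqrt{\kappa(1-\kappa)}$, so $\beta\ge b_\kappa-o(1)$.

For metrics these constraints are linear. They show that, for all $\eta\le1/3$, the optimal errors are exactly $\frac\eta{2(1-\eta)}$, $\frac32\eta$, and $(\frac12+R)\eta$.

Condition (3) also settles malicious noise at every rate for the 0-1 and list losses. The function $E(0,\cdot)$ is the least nondecreasing concave majorant of the points $(m-1,(1-k/m)_+)$ for $m=1,\dots,K$. In particular, $K$-class classification admits error below that of random guessing exactly when $\eta<1-1/K$.

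## 5 Multiclass Classification with Infinitely Many Labels

We now use the 0-1 loss and allow $\mathcal Y$ to be infinite. A learnable class can then have infinite graph dimension (Daniely et al., 2015), so Lemma 4.2 is unavailable. We assume only that some learner, with deterministic outputs, has expected error at most $r(m)$ on $m$ clean examples, where $r(m)\to0$.

First consider Valiant's sequential model. Each example is clean with probability $1-\eta$ and is otherwise chosen by an adversary that has seen the earlier examples. We follow the surrogate-gap approach of Van der Hoeven (2020) and Sakaue et al. (2024): a small slack in the constant $1/2$ pays for the cost of learning. Running a noiseless learner on subsets of the data is a device of Hopkins et al. (2022), and our update is the Prod rule of Cesa-Bianchi et al. (2007).

**Theorem 5.1.** For every $\lambda\in(0,1/2]$, there is a learner that uses $2n$ examples with sequential malicious noise and achieves
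$$\mathbb E[\operatorname{err}(h,c)]\le\Big(\frac12+10\lambda\Big)\frac\eta{1-\eta}+8\bar r,\qquad \bar r=\mathbb E\big[r\big(\mathrm{Bin}(n,\lambda^2(1-\eta))\big)\big].$$
If $r(m)\le d/(m+1)$, then $\bar r\le d/(\lambda^2(1-\eta)n)$.

*Proof.* For each subset $I$ of the first $n$ examples, let $g_I$ be the output of the noiseless learner, defined arbitrarily if the subset is not realizable. Let $\pi_1$ be the law of a subset that contains each index independently with probability $\lambda^2$.

Process the remaining examples $(x_t,y_t)$ for $t=1,\dots,n$. Put $w_t(I)=\mathbb 1[g_I(x_t)\ne y_t]$ and $e_t=\mathbb E_{\pi_t}w_t$, and update
$$\pi_{t+1}(I)=\pi_t(I)\big(1+\lambda\xi_t(I)\big),\qquad \xi_t(I)=e_t\big(e_t-w_t(I)\big).$$
Since $\mathbb E_{\pi_t}\xi_t=0$ and $\xi_t\ge-1/4$, each $\pi_t$ is a distribution. Let $h_t$ apply Algorithm 1 to the law of $g_I(x)$ under $\pi_t$, and return $h=\frac1n\sum_th_t$.

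Let $N_1$ and $N_2$ count the corrupted examples in the two halves. Let $\nu$ be $\pi_1$ conditioned on $I$ containing only clean examples, an event of probability $(1-\lambda^2)^{N_1}$. Since $\pi_{n+1}$ has total mass one, Jensen's inequality gives
$$\mathbb E_\nu\sum_t\ln(1+\lambda\xi_t)\le-N_1\ln(1-\lambda^2)\le2\lambda^2N_1 .$$
Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain $\mathbb E_\nu\sum_t(\xi_t-\lambda\xi_t^2)\le2\lambda N_1$.

The summand is at least $(1-\lambda)e_t^2$ when $w_t=0$, and at least $-(1+\lambda)/4$ when $w_t=1$. In both cases it is therefore at least $(1-\lambda)e_t^2-2w_t$ and at least $-(1+\lambda)/4$. Use the former bound on clean rounds and the latter on corrupted rounds. This yields
$$(1-\lambda)\sum_{t\text{ clean}}e_t^2\le\frac{1+\lambda}4N_2+2\lambda N_1+2\sum_{t\text{ clean}}\mathbb E_\nu w_t .$$

Under $\nu$, the subset is a clean sample whose size, averaged over the data, has the binomial law in the statement. Clean examples are independent of the past. Hence the last sum has expectation at most $(1-\eta)n\bar r$, and Lemma 3.1 gives
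$$(1-\eta)n\,\mathbb E[\operatorname{err}(h,c)]\le2\,\mathbb E\sum_{t\text{ clean}}e_t^2 .$$
Since $\mathbb EN_1=\mathbb EN_2=\eta n$, the expected error is at most
$$\frac{1+9\lambda}{2(1-\lambda)}\cdot\frac\eta{1-\eta}+\frac{4\bar r}{1-\lambda},$$
which implies the claim. The last assertion follows from $\mathbb E[1/(\mathrm{Bin}(n,u)+1)]\le1/(nu)$. ∎

Letting $n\to\infty$ and then $\lambda\to0$ recovers the optimal constant for every learnable class. The restriction to sequential adversaries cannot be removed, as we prove in Appendix B.

**Theorem 5.2.** If $r(m)\le d/(m+1)$, then expected error $O(d(\eta_-+\eta_+)+d/n)$ is attainable in the model of Section 2.1. Conversely, for every integer $d\ge1$, there is a class with $r(m)\le d/(m+1)$ on which adversaries with rates $(0,\eta)$ force every learner to have expected error at least $\frac18\min\{d\eta,1\}-o(1)$ as $n\to\infty$.

## References

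- Blanc, G. (2026). Robust learning with optimal error. arXiv:2604.02555.
- Blanc, G., Huang, Y., Malkin, T., and Servedio, R. A. (2026). Is nasty noise actually harder than malicious noise? *SODA*.
- Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*.
- Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.
- Bshouty, N. H., Eiron, N., and Kushilevitz, E. (2002). PAC learning with nasty noise. *Theoretical Computer Science*, 288(2).
- Cesa-Bianchi, N., Dichterman, E., Fischer, P., Shamir, E., and Simon, H. U. (1999). Sample-efficient strategies for learning in the presence of noise. *Journal of the ACM*, 46(5).
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.
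- Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *JMLR*, 16.
- Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I., and Moran, S. (2022). On optimal learning under targeted data poisoning. *NeurIPS*.
- Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
- Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4).
- Klivans, A. R., Stavropoulos, K., Tikhonov, S., and Vasilyan, A. (2026). Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.
- Lechner, T., Bie, A., and Kamath, G. (2025). On the learnability of distribution classes with adaptive adversaries. *ICML*.
- Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11(1).
- Sakaue, S., Bao, H., Tsuchiya, T., and Oki, T. (2024). Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*.
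- Valiant, L. G. (1985). Learning disjunctions of conjunctions. *IJCAI*.
- Van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. *NeurIPS*.

## A Proof of Theorem 4.5

The upper bounds follow from Theorems 4.3 and 4.4 with $\delta=1/n$. We prove the lower bounds.

**The adversary's allocation problem.** A *gadget* consists of a vector $Q\in\mathbb R_{\ge0}^{\mathcal Y}$ and a finitely supported law of a pair $(y,m)\in\mathcal Y\times\mathbb R_{\ge0}$. It describes an input with true label $y$ and probability $m$, which is shown to the learner with label frequencies $Q$. Define
$$\begin{aligned}
\mathrm{mass}&=\mathbb E\,m, & \mathrm{del}&=\mathbb E\,(m-Q_y)_+,\\
\mathrm{risk}&=\min_a\mathbb E[mL(a,y)], & \mathrm{ins}&=\mathbb E\big[\|Q\|_1-\min\{m,Q_y\}\big].
\end{aligned}$$
Scaling $Q$ and $m$ scales all four quantities. Their totals over finite collections of gadgets therefore form a convex cone.

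Let $W\le1$ be the supremum of the total risk subject to $\mathrm{mass}\le1$, $\mathrm{del}\le\eta_-$, and $\mathrm{ins}\le\eta_+$. Define $W^\circ$ in the same way, using only gadgets in which $m$ is deterministic. We show that $W\ge V$ and $W^\circ\ge V^\circ$, and then that the adversary can force these values.

**Duality when $\eta_->0$.** The empty collection is strictly feasible. Lagrange duality gives $\alpha,\beta,\gamma\ge0$ such that the optimal value is $\gamma+\alpha\eta_-+\beta\eta_+$ and every allowed gadget satisfies
$$\mathrm{risk}\le\gamma\cdot\mathrm{mass}+\alpha\cdot\mathrm{del}+\beta\cdot\mathrm{ins}. \tag{4}$$
If $\beta=0$, we increase it by an arbitrarily small amount.

For $W$, fix $p\in\triangle(\mathcal Y)$ and take $Q=p$. Inequality (4) holds for every law of $(y,m)$. Apply the minimax theorem to each finite set of pairs, and then use compactness of the set of loss vectors. We obtain one $q\in\triangle(\mathcal A)$ such that
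$$mL(q,y)\le\gamma m+\alpha(m-p_y)_++\beta\big(1-\min\{m,p_y\}\big)\qquad\text{for all }y\text{ and }m.$$
Letting $m\to\infty$ gives $L(q,y)\le\gamma+\alpha$. When $p_y>0$, taking $m=p_y$ gives $L(q,y)\le\gamma+\beta(1-p_y)/p_y$. Thus the triple is decodable, and $W\ge V$.

For $W^\circ$, take $m=1$, $y\sim p$, and $Q_y=\mathbb 1[\alpha p_y>\beta(1-p_y)]$. Then $\mathrm{del}=\sum_yp_y(1-Q_y)$ and $\mathrm{ins}=\sum_y(1-p_y)Q_y$. Inequality (4) becomes exactly (2), so $W^\circ\ge V^\circ$.

**Duality when $\eta_-=0$.** Restrict to gadgets with $\mathrm{del}=0$ and drop that constraint. Duality gives (4) for these gadgets with multipliers $\beta$ and $\gamma$.

For $W$, the pairs $(y,p_y)$ are still allowed, so the preceding argument shows that $(1,\beta,\gamma)$ is decodable.

For $W^\circ$, take $Q$ to be the indicator of a nonempty set $T$. This gives $B(p)\le\gamma+\beta(|T|-1)$ for every $p$ supported on $T$. Now let $p$ be arbitrary, let $\alpha\ge1$, and put $T=\{y:\alpha p_y>\beta(1-p_y)\}$. If $T$ is empty, (2) is immediate. Otherwise the labels outside $T$ have total probability at most $K\beta/\alpha$, and conditioning on $T$ gives
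$$B(p)\le\gamma+\frac{K\beta}\alpha+\beta(|T|-1)\le\gamma+\frac{K\beta}\alpha+\sum_{y\in T}\beta(1-p_y).$$
Thus $(\alpha,\beta,\gamma+K\beta/\alpha)$ is decodable on average. Letting $\alpha\to\infty$ yields $W^\circ\ge V^\circ$.

**From gadgets to an attack.** Fix $\varepsilon\in(0,1)$ and a feasible collection with total risk at least $W-\varepsilon$. Choose $\zeta>0$ with $\zeta\le\varepsilon\min\{1,\eta_+\}/5$, and also $\zeta\le\varepsilon\eta_-$ if $\eta_->0$.

Take $J$ copies of each gadget, scaled by $(1-\varepsilon)/J$. Let $\mathcal X$ have one point for each copy and an additional point $x_0$, and let $\mathcal C=\mathcal Y^{\mathcal X}$. Draw the label and probability of each copy independently from its gadget. The point $x_0$ receives a fixed label $y_0$ and the remaining probability.

Call the draw *typical* if its realized totals of mass, deletion, and insertion are within $\zeta$ of their means. A typical draw defines a valid pair $(c,D)$. By the law of large numbers, the draw is typical with probability tending to one as $J\to\infty$. The realized total mass is bounded independently of $J$. We may therefore fix $J$ so that atypical draws contribute at most $\varepsilon$ to its expectation.

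Form a table $Q(x,y)$ from the scaled gadget frequencies. Set $Q(x_0,y_0)$ to the mean remaining probability plus $\zeta$, and the other entries at $x_0$ to zero. Finally, add $\zeta/(K|\mathcal X|)$ to every entry. This table does not depend on the draw.

The adversary changes the clean sample into the multiset with $\lfloor nQ(x,y)\rfloor$ copies of each $(x,y)$, if its budget allows. Fix a typical draw and let $n\to\infty$. The clean frequencies converge to their probabilities, and the final addition to $Q$ absorbs their fluctuations. Hence, with probability tending to one, the change needs at most $\eta_-n$ deletions and at most $((1-\varepsilon)\eta_++5\zeta)n\le\eta_+n$ insertions.

On this fixed multiset, the learner's output $h$ is independent of the draw. At each copy, the expectation of $mL(h(x),y)$ is at least the risk of that copy. Sum over the copies and discard the atypical draws. Some typical draw then has expected error at least
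$$(1-\varepsilon)(W-\varepsilon)-\varepsilon-o(1).$$
Since $\varepsilon$ is arbitrary, $E\ge W\ge V$. If all gadget masses are deterministic, all draws have the same $D$, and the same argument gives $E^\circ\ge W^\circ\ge V^\circ$. ∎

**Oblivious adversaries.** Let $D_c$ denote the law of a clean example. Every typical draw satisfies $\|(D_c-Q)_+\|_1\le\eta_-$ and $\|(Q-D_c)_+\|_1\le\eta_+$.

For rates $(0,\frac\eta{1-\eta})$, add mass at $(x_0,y_0)$ until $\|Q\|_1=1/(1-\eta)$. Then $P=(1-\eta)Q$ is a distribution with $P\ge(1-\eta)D_c$, so malicious noise can produce independent examples from $P$.

For rates $(\eta,\eta)$, obtain a distribution $P$ by adding mass to $Q$ if $\|Q\|_1\le1$, and by scaling $Q$ down otherwise. In the first case $\|(D_c-P)_+\|_1\le\eta$, and in the second $\|(P-D_c)_+\|_1\le\eta$. Thus $P$ is within total variation distance $\eta$ of $D_c$.

In both models $P$ is the same for all typical draws, so the lower bounds hold at every sample size.

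## B Proof of Theorem 5.2

**Upper bound.** We use the standard vote over disjoint blocks (see Hanneke et al., 2022). Assign each example independently to one of $J=\lfloor4(\eta_-+\eta_+)n\rfloor+1$ blocks. Run the noiseless learner on each block and return the plurality vote.

Couple this assignment with an assignment of the clean sample. At most $J/4$ blocks differ, so the vote errs at $x$ only if at least $J/4$ of the hypotheses trained on the clean blocks err there. Each clean block has size $\mathrm{Bin}(n,1/J)$, so its hypothesis has expected error at most $dJ/n$. By Markov's inequality, the vote has expected error at most $4dJ/n$.

**The class for the lower bound.** We use a variant of a class of Daniely et al. (2015). Let $\mathcal X=\mathbb N$. A concept is given by at most $d$ disjoint finite sets. It labels each point with the set containing it, or with $\emptyset$ if there is none.

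Consider the learner that predicts every observed label $Z$ on the points of $Z$, and predicts $\emptyset$ elsewhere. Among $m+1$ exchangeable examples, it errs on a held-out example only if that example is the sole representative of its set. There are at most $d$ such examples, so $r(m)\le d/(m+1)$.

**The instances.** Put $\theta=\frac12\min\{\eta,1/d\}$. Partition $\{1,\dots,(d+1)M\}$ uniformly at random into sets $Z_0,\dots,Z_d$ of size $M$, where $M$ is much larger than $n^2$.

- In instance $0$, the target uses $Z_1,\dots,Z_d$. The distribution spreads mass $\theta$ uniformly on each of them and mass $1-d\theta$ uniformly on $Z_0$.
- In instance $j\in\{1,\dots,d\}$, the target omits $Z_j$. The distribution spreads mass $\theta$ uniformly on each remaining set of the target, and mass $1-(d-1)\theta$ uniformly on $U=Z_0\cup Z_j$.

Instance $j$ does not depend on how $U$ is split. Its adversary therefore redraws the split after seeing the clean sample. It chooses $Z_0$ uniformly among the $M$-subsets of $U$ that contain all sampled points of $U$, and sets $Z_j=U\setminus Z_0$.

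In every instance, the adversary then inserts new uniformly random points, labeled as in instance $0$. It does so until $Z_0$ has $\lfloor(1-(d-1)\theta)n+n^{2/3}\rfloor$ examples and each other part has $\lfloor\theta n+n^{2/3}\rfloor$. With probability $1-o(1)$, the clean points are distinct and no quota is already exceeded. At most $\theta n+(d+1)n^{2/3}\le\eta n$ insertions are then needed for large $n$. If this event fails, the adversary does nothing.

**Indistinguishability.** Conditioned on the event above, the partition and the observed sample have the same joint law in all instances. Namely, the partition is uniform, and the sample is a uniform subset of the prescribed size from each part.

Under this law, let $u_j$ be the probability that the learner predicts the label $Z_j$ at a uniformly random point of $Z_j$. Its expected error in instance $0$ is at least $\theta\sum_j(1-u_j)-o(1)$. In instance $j$, the set $Z_j$ has probability at least $1/4$ and true label $\emptyset$, so the expected error is at least $u_j/4-o(1)$.

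If some $u_j>1/2$, the latter bound is at least $1/8-o(1)$. Otherwise the former is at least $d\theta/2-o(1)=\frac14\min\{d\eta,1\}-o(1)$. Fixing the random target and distribution in the worse instance completes the proof. ∎
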